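# Personalized PCA: Hidden Convexity and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PCA (PerPCA) and the equivalent least-squares form of JIVE separate shared from source-specific features through a nonconvex program. Existing guarantees for solving this program are local. We determine, up to an absolute constant, the noise level at which it can be solved globally. Let $\delta$ be the eigengap, $\theta$ the misalignment of the local subspaces, and $\kappa$ the ratio of the global variance to $\delta$. Below noise $\frac1{400}\delta\sqrt{\theta/\kappa}$, a semidefinite relaxation is exact, and a federated algorithm converges linearly to the global optimum from a random start. This holds for any dimension, number of clients, local ranks and local variances. At noise $6\delta\sqrt{\theta/\kappa}$, the problem is NP-hard for every fixed $\theta\le10^{-3}$ and $\kappa\ge2$. For many clients with independent symmetric noise, the relaxation stays exact up to noise of order $\delta\sqrt\theta$.

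## 1. Introduction

Datasets from different sources often contain some common features and some features of their own. PerPCA (Shi and Al Kontar, 2024) fits one set of global principal components (PCs) to all clients and an orthogonal set of local PCs to each client. After transposing the data, this is also the least-squares problem of JIVE with prescribed ranks (Lock et al., 2013).

The statistical theory of PerPCA concerns the global optimum of this program. Its algorithmic theory gives stationary points, and reaches the optimum only from a nearby start under very small noise. This leaves a basic question open: when can the estimator be computed?

We show that the answer is governed by one quantity, $\delta\sqrt{\theta/\kappa}$. Below this noise level the problem is equivalent to a convex program, although it can have spurious local optima even without noise. A constant factor above it, no polynomial-time algorithm solves the problem unless P = NP.

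### 1.1 Main contributions

- **Convexity.** We give a semidefinite relaxation and a checkable certificate of global optimality (Lemma 1). The relaxation is exact under arbitrary noise of size $O(\delta\sqrt{\theta/\kappa})$ (Theorem 2 and Proposition 3). For bounded $\kappa$, this is within a constant of the level at which the global PCs stop being identifiable.
- **Hardness.** The threshold is optimal in both $\theta$ and $\kappa$ among all polynomial-time algorithms, unless P = NP (Theorem 4).
- **Algorithm.** A federated method that shares only $d\times r$ matrices reaches the optimum from a random start, in $O(\kappa/\theta)$ rounds times a logarithm (Theorem 6). Local variances enter only the logarithm.
- **Independent noise.** With many independent clients and symmetric noise, $\kappa$ disappears from the exactness threshold. The squared error of the global PCs of PerPCA decays as $1/N$ in the number of clients (Theorem 5).

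### 1.2 Organization

Section 2 covers related work and notation. Section 3 introduces the relaxation, and Section 4 establishes the threshold. Sections 5 and 6 present and analyze the algorithm. The appendices contain the proofs.

## 2. Preliminaries

### 2.1 Related work

**Least-squares methods.** Lock et al. (2013) use alternating minimization without a global guarantee. Shi and Al Kontar (2024) prove local linear convergence of Stiefel gradient descent. With $W$ the largest variance, they need exactly low-rank population covariances, total Frobenius noise $O(\delta^2\theta^2/W)$ over all clients, and an initial optimality gap $O(\delta^3\theta^3/W^2)$. Shi, Al Kontar and Fattahi (2023) give a local analysis of a factorized version. To our knowledge, neither an exact relaxation nor a hardness result was known.

**Other estimators.** AJIVE (Feng et al., 2018) averages the clients' eigenprojectors. Yang and Ma (2025), Li and Lyu (2025) and Song, Yang and Ma (2026) obtain statistical rates for it and for weighted or bias-corrected variants. Park and Lock (2020) use nuclear-norm penalties. These estimators do not solve the PerPCA program.

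**Convex relaxations.** We use the Fantope and the curvature inequality of Vu et al. (2013). Proving exactness through a dual certificate is a standard strategy; see Bandeira, Boumal and Singer (2017) and, for sums of quadratic forms on the Stiefel manifold, Gilman, Burer and Balzano (2022). Our warm-up is a form of graduated nonconvexity (Blake and Zisserman, 1987).

| Method | Optimum of PerPCA | Start | Noise tolerated |
|---|---|---|---|
| Alternating JIVE | no guarantee | – | – |
| Spectral methods | no | – | – |
| Stiefel gradient descent | yes | near the optimum | $O(\delta^2\theta^2/W)$ in total |
| This paper | yes | random | $O(\delta\sqrt{\theta/\kappa})$ per client |

### 2.2 Notations

We write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. The operator norm is $\|\cdot\|$, and
$$\|E\|_{(r)}=\Big(\sum_{j\le r}\sigma_j(E)^2\Big)^{1/2}\le\min\{\sqrt r\,\|E\|,\ \|E\|_F\}.$$
Eigenvalues are listed in decreasing order. The *width* of a symmetric matrix is $\lambda_{\max}-\lambda_{\min}$. The projector onto $\operatorname{col}(U)$ is $P_U$. The Fantope is $\mathcal F_m=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=m\}$.

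For a projector $P$, let $S|_P$ be the compression of $S$ to $\operatorname{col}(P)$, and put
$$\operatorname{gap}(S,P)=\lambda_{\min}(S|_P)-\lambda_{\max}(S|_{I-P}).$$

## 3. What Is the Convex Form of PerPCA?

### 3.1 Motivation

Client $i$ holds a covariance matrix $S_i\in\mathbb R^{d\times d}$. There are $r$ global PCs and $k_i$ local PCs, with $m_i=r+k_i<d$. PerPCA is the problem
$$f^*=\max\ \operatorname{avg}_i\langle S_i,P_U+P_{V_i}\rangle\quad\text{subject to}\quad [U,V_i]\in\mathbb R^{d\times m_i}\text{ orthonormal for all }i.\tag{1}$$

The following is the model of Shi and Al Kontar, with one additional parameter $\kappa$.

**Assumption 3.1.** There are mutually orthogonal projectors $\Pi_g=P_{U^*}$ and $\Pi_i$, of ranks $r$ and $k_i$, and population matrices $\Sigma_i$ such that:

1. $\Pi_g+\Pi_i$ commutes with $\Sigma_i$, and $\operatorname{gap}(\Sigma_i,\Pi_g+\Pi_i)\ge\delta>0$;
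2. $\|\operatorname{avg}_i\Pi_i\|\le1-\theta$, with $\theta>0$;
3. $\lambda_{\max}(\Sigma_i|_{\Pi_g})-\lambda_{\min}(\Sigma_i)\le\kappa\delta$.

Note that $\kappa\ge1$ and that the local variances are unrestricted. We allow two kinds of noise, both arbitrary:

- *Covariance noise:* $S_i=\Sigma_i+E_i$, with level $\varepsilon_i=\|E_i\|_{(r)}$.
- *Data noise:* $S_i=(M_i+\Xi_i)(M_i+\Xi_i)^T$, where $\Sigma_i=M_iM_i^T$ has rank $m_i$, with level $\varepsilon_i=\sqrt\delta\,\|\Xi_i\|_{(r)}$.

**Local search can fail without noise.** Let $e_1,e_2,w_1,w_2$ be an orthonormal basis of $\mathbb R^4$, and take $r=2$, $k_i=1$. Give four clients $(a,b)\in\{1,2\}^2$ the matrices
$$S_{ab}=2e_ae_a^T+e_{3-a}e_{3-a}^T+4w_bw_b^T.$$
The global space is $\operatorname{span}(e_1,e_2)$, with $\delta=1$, $\theta=\frac12$ and $\kappa=2$.

Given $U$, a client's unexplained variance is the least eigenvalue of $S_{ab}$ on $\operatorname{col}(U)^\perp$. If this complement is spanned by the vectors $e_a+\sum_bK_{ab}w_b$, that eigenvalue is
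$$1+4K_{3-a,b}^2-(KK^T)_{3-a,3-a}+O(\|K\|^4).$$
Its average over clients is $1+\frac12\|K\|_F^2+O(\|K\|^4)$. Hence $\operatorname{span}(w_1,w_2)$ is a strict local optimum, and it is orthogonal to the truth. It is also the initialization that pooled PCA returns.

### 3.2 Method

The constraints of (1) say that one subspace lies inside $N$ others. Relaxing projectors to Fantopes and keeping the inclusions gives a semidefinite program:
$$\max\ \operatorname{avg}_i\langle S_i,X_i\rangle\quad\text{subject to}\quad Y\in\mathcal F_r,\quad X_i\in\mathcal F_{m_i},\quad Y\preceq X_i.\tag{2}$$
We call (2) *exact* if it has a unique solution and this solution consists of projectors. That solution then solves (1).

Given an orthonormal $U$, an optimal $V_i$ consists of $k_i$ leading eigenvectors of $S_i|_{I-P_U}$. Fix any such choice, and let $T_i$ be a top-$m_i$ eigenprojector of $S_i$. Define
$$P_i(U)=P_U+P_{V_i},\qquad \ell_i(U)=\langle S_i,T_i-P_i(U)\rangle\ge0,\qquad L=\operatorname{avg}_i\ell_i,$$
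$$G_i(U)=(I-P_i(U))S_iU,\qquad \bar G=\operatorname{avg}_iG_i,\qquad \theta(U)=1-\|\operatorname{avg}_iP_{V_i}\|.$$
Thus $\ell_i(U)$ is the variance that client $i$ gives up by sharing $U$. It depends only on $\operatorname{col}(U)$, and solving (1) means minimizing $L$.

**Lemma 1 (Certificate).** Fix $U$ and write $P_i=P_i(U)$. Suppose that $\gamma,g>0$ satisfy
$$\operatorname{gap}(S_i,P_i)\ge2\gamma\ \text{ for all }i,\qquad \gamma\,\theta(U)-\gamma^{-1}\|\operatorname{avg}_iG_i^TG_i\|\ge g.$$
Then every feasible point of (2) satisfies
$$\operatorname{avg}_i\langle S_i,P_i-X_i\rangle\ \ge\ \frac\gamma2\operatorname{avg}_i\|X_i-P_i\|_F^2+\frac g2\|Y-P_U\|_F^2-\sqrt2\,\|\bar G\|_F\|Y-P_U\|_F.\tag{3}$$
In particular, $L(U)-\min L\le\|\bar G\|_F^2/g$. If $\bar G=0$, then (2) is exact with solution $(P_U,P_i)$.

So a stationary point is globally optimal when the clients' gradients are small compared with the gap times $\sqrt{\theta(U)}$. This test needs no model. Shi and Al Kontar proposed $\theta(U)$ as an empirical diagnostic, and Lemma 1 makes it part of a proof of optimality.

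## 4. When Can PerPCA Be Solved?

### 4.1 Exactness

We first give a condition on the observed matrices alone. Throughout, $\rho=10^{-3}$.

**Definition.** Let $\delta>0$, $0<\theta\le1$ and $\kappa\ge1$. An instance is *$(\delta,\theta,\kappa)$-regular* if, for some orthonormal $U_0\in\mathbb R^{d\times r}$ and all $i$:

- (R1) $\operatorname{gap}(S_i,T_i)\ge\delta$;
- (R2) $\lambda_{r+1}(\operatorname{avg}_iT_i)\le1-\theta$;
- (R3) $\lambda_{\max}(U_0^TS_iU_0)-\lambda_{\min}(S_i)\le\kappa\delta$;
- (R4) $\ell_i(U_0)\le\rho\delta$, and $L(U_0)\le\bar L:=\rho\delta\theta/\kappa$.

**Theorem 2.** On a regular instance, (2) is exact. If $(\hat U,\hat V_i)$ solves (1), then every feasible point of (2) satisfies
$$f^*-\operatorname{avg}_i\langle S_i,X_i\rangle\ \ge\ \frac{\delta\theta}6\|Y-P_{\hat U}\|_F^2+\frac\delta5\operatorname{avg}_i\|X_i-P_{\hat U}-P_{\hat V_i}\|_F^2.\tag{4}$$

**Proposition 3.** Let Assumption 3.1 hold, with either kind of noise. If
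$$\max_i\varepsilon_i\le\frac\delta{400},\qquad(\operatorname{avg}_i\varepsilon_i^2)^{1/2}\le\frac\delta{400}\sqrt{\frac\theta\kappa},\tag{5}$$
then the instance is $(\delta/2,\theta/2,4\kappa)$-regular.

By (4), an approximate solution of (2) is close to the optimum of (1). Under (5), PerPCA can therefore be solved to any accuracy in polynomial time.

For bounded $\kappa$, condition (5) reaches the limit of identifiability. To see this, take orthonormal $u,v,w$, let $\theta\le\frac12$, and put $v_\pm=\sqrt{1-\theta}\,v\pm\sqrt\theta\,w$. The observations $S_\pm=uu^T+vv^T$ are within $\sqrt\theta$ of the model $\Sigma_\pm=uu^T+v_\pm v_\pm^T$, which has $\delta=1$ and global PC $u$. Exchanging $u$ and $v$ gives an equally close model with an orthogonal global PC.

### 4.2 Computational lower bound

**Theorem 4.** Fix $0<\theta\le10^{-3}$ and $\kappa\ge2$. Consider rational instances that satisfy Assumption 3.1 with $r=1$, $\delta=1$ and covariance noise
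$$\max_i\varepsilon_i\le6\sqrt{\theta/\kappa}.$$
There is $c=c(\theta,\kappa)>0$ such that finding $U$ with $L(U)\le\min L+c/d^3$ on these instances is NP-hard.

In the construction, a small perturbation of most clients pulls the global PC away from the clients with large global variance. The optimum responds by tilting into a subspace that almost all clients hold locally. Finding the best tilt encodes hypergraph colouring.

The perturbed clients have projectors as both $S_i$ and $\Sigma_i$. Taking matrix square roots therefore gives the same theorem for data noise. The theorem concerns solving (1), and it does not preclude estimating $\Pi_g$ by other means.

### 4.3 Sample complexity and independent noise

Suppose each client has $n\ge d+\log N$ Gaussian samples. Standard concentration gives $\varepsilon_i\lesssim\|\Sigma_i\|\sqrt{r(d+\log N)/n}$ for all $i$ with high probability. Hence (5) holds once
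$$n\gtrsim\frac{r\kappa(d+\log N)}{\theta}\cdot\frac{\max_i\|\Sigma_i\|^2}{\delta^2}.$$

The hard instances need errors that point the same way across clients. For independent symmetric errors, more is true.

**Theorem 5.** There is an absolute constant $c_1>0$ with the following property. Let Assumption 3.1 hold with covariance noise, and suppose each $\Sigma_i$ commutes with $\Pi_g$ and has width at most $W$. Suppose the $S_i$ are independent, and that $S_i$ has the same law as $JS_iJ$, where $J=I-2\Pi_g$. Let $\varepsilon\le c_1\delta\sqrt\theta$.

Then, with probability at least $\Pr(\max_i\varepsilon_i\le\varepsilon)-0.01$, every solution of (1) satisfies
$$\|P_{\hat U}-\Pi_g\|_F\le\frac{85\,\varepsilon}{\delta\theta\sqrt N}.$$
If also $N\ge W^2/(\delta^2\theta)$, then (2) is exact on the same event.

Gaussian samples from such $\Sigma_i$ have the required symmetry. Shi and Al Kontar observed in simulations that the global error falls with $N$, but their bound does not. We do not claim that the power of $\theta$ in our error bound is optimal.

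## 5. Computing the Optimal Local and Global PCs

Problem (2) has $d\times d$ variables, which is unsuitable for federation. We instead deform the data, using
$$S_i^t=(1-t)\,\delta\,T_i+t\,S_i,\qquad0\le t\le1.$$
At $t=0$, problem (1) is an eigenproblem for $\operatorname{avg}_iT_i$, and its solution is the AJIVE estimate. The algorithm solves that problem first and then raises $t$ gradually.

Let $W\ge\kappa\delta$ bound the widths of the $S_i$, and write $\operatorname{Polar}(A)=A(A^TA)^{-1/2}$.

> **Algorithm 1: PerPCA with a spectral warm-up**
>
> *Input:* regularity parameters $\delta,\theta,\kappa$, and $W$.
>
> 1. Draw an orthonormal $U\in\mathbb R^{d\times r}$ uniformly at random.
> 2. For $R_0$ rounds, client $i$ sends $T_iU$, and the server sets $U\leftarrow\operatorname{Polar}(\operatorname{avg}_iT_iU)$.
> 3. Set $t=\delta/(2W)$. For $R_1$ rounds:
>    - Client $i$ computes $k_i$ leading eigenvectors $V_i$ of $S_i^t|_{I-P_U}$ and sends $G_i=(I-P_U-P_{V_i})S_i^tU$.
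>    - The server sets $U\leftarrow\operatorname{Polar}\big(U+\bar G/(2\kappa\delta)\big)$ and $t\leftarrow\min\{1,(1+\frac\theta{12\kappa})t\}$.
> 4. Each client computes its optimal $V_i$ for the final $U$.

## 6. Does Algorithm 1 Reach the Global Optimum?

**Theorem 6.** Consider a regular instance and $\eta\in(0,1)$. For a large absolute constant $C$, take
$$R_0\ge\frac C\theta\log\frac{d\kappa}\theta,\qquad R_1\ge\frac{C\kappa}\theta\log\frac{2W}{\delta\eta}.$$
With probability at least $0.99$, the output of Algorithm 1 satisfies
$$\|P_U-P_{\hat U}\|_F^2+\operatorname{avg}_i\|P_{V_i}-P_{\hat V_i}\|_F^2\le\eta.$$

For comparison, the local guarantee of Shi and Al Kontar needs order $\sqrt r\,W/(\delta\theta)$ rounds to halve the error. Our rate replaces $\sqrt r\,W/\delta$ by $\kappa$, which is much smaller when local features dominate.

### 6.1 Proof sketch and key lemmas

The first lemma bounds the curvature of $\ell_i$. The freedom to choose $\tilde U$ is what removes the local variances.

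**Lemma 7 (Majorization).** Let $S_i\succeq0$ and let $U$ be orthonormal. Suppose $P_i(U)\tilde U=\tilde U$, $U^T\tilde U=I$ and $\|\tilde U^TS_i\tilde U\|\le\beta$. Then, whenever $U^T\Delta=0$,
$$\ell_i(U+\Delta)\le\ell_i(U)-2\langle G_i(U),\Delta\rangle+\beta\|\Delta\|_F^2.$$
Consequently,
$$\|G_i(U)\|_F^2\le\beta\,\ell_i(U),\qquad\sqrt{\ell_i(U+\Delta)}\le\sqrt{\ell_i(U)}+\sqrt\beta\,\|\Delta\|_F.$$

The second lemma shows that the certificate applies on a whole sublevel set.

**Lemma 8.** On a regular instance, suppose $L(U)\le2\bar L$. Then Lemma 1 applies at $U$ with $\gamma=0.4\delta$ and $g=\delta\theta/3$, and
$$L\Big(U+\frac{\bar G}{2\kappa\delta}\Big)\le L(U)-\frac{\|\bar G\|_F^2}{2\kappa\delta}.\tag{6}$$

Together, Lemmas 1 and 8 give a Polyak–Łojasiewicz inequality and linear convergence on this set. Every instance $(S_i^t)$ is regular, and the schedule for $t$ keeps the iterates inside the corresponding sublevel set. Appendix D gives the details.

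## 7. Conclusion

The worst-case complexity of PerPCA changes at noise level $\Theta(\delta\sqrt{\theta/\kappa})$. Below it, the problem is a convex program and a federated method solves it from a random start. Above it, for small $\theta$ and $\kappa\ge2$, the problem is NP-hard.

We have not optimized the constants. Our positive results need an eigengap at every client. Exactness without such gaps, or with missing entries, remains open.

## Appendix A. Auxiliary facts

**(F1)** (Vu et al., 2013.) Suppose $A$ commutes with a rank-$m$ projector $P$, and $\operatorname{gap}(A,P)\ge\gamma\ge0$. Then, for $X\in\mathcal F_m$,
$$\operatorname{width}(A)\,\langle I-P,X\rangle\ \ge\ \langle A,P-X\rangle\ \ge\ \gamma\langle I-P,X\rangle\ \ge\ \tfrac\gamma2\|X-P\|_F^2.$$
Indeed, $\langle A,P-X\rangle=\langle AP,I-X\rangle-\langle A(I-P),X\rangle$. Moreover, $\langle P,I-X\rangle=\langle I-P,X\rangle$ and $\|X\|_F^2\le m$.

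**(F2)** If $\operatorname{gap}(S_i,T_i)\ge\delta$, then
$$\delta\langle I-T_i,P_U\rangle\le\ell_i(U),\qquad\delta\|P_i(U)-T_i\|^2\le\ell_i(U).$$
Both follow from (F1), since $P_U\preceq P_i(U)$ and $\langle I-T_i,P_i(U)\rangle$ is the sum of the squared sines of the principal angles. If $S_i=\delta T_i$, the first bound is an equality: choose $V_i$ inside $\operatorname{col}(T_i)\cap\operatorname{col}(U)^\perp$.

**(F3)** With $P=P_i(U)$,
$$\lambda_{\min}(S_i|_P)\ge\lambda_{m_i}(S_i)-\ell_i(U),\qquad\lambda_{\max}(S_i|_{I-P})\le\lambda_{m_i+1}(S_i)+\ell_i(U).$$
By interlacing, the differences $\lambda_j(S_i)-\lambda_j(S_i|_P)$ are nonnegative, and they sum to $\ell_i(U)$. The same holds for $\lambda_j(S_i|_{I-P})-\lambda_{m_i+j}(S_i)$.

**(F4)** For a family of projectors, put $\vartheta(P)=1-\lambda_{r+1}(\operatorname{avg}_iP_i)$. Then
$$\big|\sqrt{\vartheta(P)}-\sqrt{\vartheta(P')}\big|\le(\operatorname{avg}_i\|P_i-P_i'\|^2)^{1/2}.$$
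This is Weyl's inequality, because $\sqrt{\vartheta(P)}$ is the $(r+1)$-th smallest singular value of the matrix that stacks the $(I-P_i)/\sqrt N$. For $P_i=P_i(U)$, we have $\vartheta(P)=\theta(U)$.

Adding a multiple of $I$ to $S_i$ changes none of $T_i$, $P_i(U)$, $\ell_i$ and $G_i$.

## Appendix B. Proofs of the lemmas and Theorem 2

**Proof of Lemma 1.** Since $V_i$ spans an invariant subspace of $S_i|_{I-P_U}$,
$$(I-P_i)S_iP_i=G_iU^T.\tag{7}$$
Put $K_i=I-P_i-G_iU^T/\gamma$ and
$$Z_i=\gamma K_i^TK_i=\gamma(I-P_i)-G_iU^T-UG_i^T+\gamma^{-1}UG_i^TG_iU^T.$$
Then $Z_i\succeq0$ and $Z_iV_i=0$. Hence $\langle Z_i,X_i\rangle\ge\langle Z_i,Y\rangle$ and $\langle Z_i,P_i\rangle=\langle Z_i,P_U\rangle$.

By (7), $S_i+Z_i$ commutes with $P_i$, and its gap is at least $\gamma$. So (F1) gives
$$\langle S_i,P_i-X_i\rangle=\langle S_i+Z_i,P_i-X_i\rangle+\langle Z_i,X_i-P_i\rangle\ge\tfrac\gamma2\|X_i-P_i\|_F^2+\langle Z_i,Y-P_U\rangle.$$

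Write $\operatorname{avg}_iZ_i=D-\bar GU^T-U\bar G^T$. The matrix $D$ commutes with $P_U$. It is at most $\gamma^{-1}\|\operatorname{avg}_iG_i^TG_i\|$ on $\operatorname{col}(U)$ and at least $\gamma\theta(U)$ on the complement. Applying (F1) to $-D$ gives
$$\langle D,Y-P_U\rangle\ge\tfrac g2\|Y-P_U\|_F^2.$$
Since $\|\bar GU^T+U\bar G^T\|_F=\sqrt2\|\bar G\|_F$, inequality (3) follows. Its right side is at least $-\|\bar G\|_F^2/g$. If $\bar G=0$, it is positive at every feasible point other than $(P_U,P_i)$. ∎

**Proof of Lemma 7.** Drop the index $i$. The matrix $M=P+\Delta\tilde U^T=(I+\Delta\tilde U^T)P$ has rank at most $m$, and $MU=U+\Delta$ has rank $r$. Let $P'$ be a rank-$m$ projector whose range contains $\operatorname{col}(M)$. Then $P'\succeq P_{U+\Delta}$, and
$$\langle S,I-P'\rangle\le\|(I-M)S^{1/2}\|_F^2=\langle S,I-P\rangle-2\langle(I-P)S\tilde U,\Delta\rangle+\operatorname{tr}(\Delta\tilde U^TS\tilde U\Delta^T).$$
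By (7), $(I-P)S\tilde U=G$. This proves the first claim. Taking $\Delta=G/\beta$ and using $\ell\ge0$ proves the second. The third follows from the first two by Cauchy–Schwarz. ∎

**Proof of Lemma 8.** Scale and shift so that $\delta=1$ and $\lambda_{\min}(S_i)=0$. Write $P_i=P_i(U)$.

*Step 1: $U$ is close to $U_0$.* Let $\bar\Pi$ be a top-$r$ eigenprojector of $\bar T=\operatorname{avg}_iT_i$. By (R2), $I-\bar T\succeq\theta(I-\bar\Pi)$. So (F2) gives $\frac12\|P_U-\bar\Pi\|_F^2\le L(U)/\theta$, and likewise for $U_0$.

Let $\Theta$ be the principal angles between $U$ and $U_0$. The triangle inequality gives $\|\sin\Theta\|_F\le(1+\sqrt2)\sqrt{\rho/\kappa}$, and hence $\|\tan\Theta\|_F^2\le6\rho/\kappa$.

*Step 2: every client keeps its gap.* We have $\operatorname{col}(U)=\operatorname{col}(U_0+\Delta)$, where $U_0^T\Delta=0$ and $\|\Delta\|_F=\|\tan\Theta\|_F$. Apply Lemma 7 at $U_0$, with $\tilde U=U_0$ and $\beta=\kappa$. It gives
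$$\ell_i(U)\le(1+\sqrt6)^2\rho\le12\rho.$$
By (F3), $\operatorname{gap}(S_i,P_i)\ge1-24\rho\ge0.8$.

*Step 3: misalignment persists.* By (F2) and (F4), $\sqrt{\theta(U)}\ge\sqrt\theta-\sqrt{2\bar L}$. Hence $\theta(U)\ge0.9\theta$.

*Step 4: the curvature is at most $2\kappa$.* Applying (F3) at $U$ and at $U_0$,
$$\|S_i^{1/2}(I-P_i)\|^2\le\lambda_{m_i+1}(S_i)+12\rho\le\lambda_{m_i}(S_i)-\rho\le\lambda_{\min}(S_i|_{P_i(U_0)})\le\kappa.$$
Take $\tilde U=P_iU_0(U^TU_0)^{-1}$, which satisfies $U^T\tilde U=I$. Write $P_iU_0=U_0-(I-P_i)U_0$ and use $\|(I-P_i)U_0\|\le\|\sin\Theta\|\le\sqrt{6\rho}$. This gives
$$\|\tilde U^TS_i\tilde U\|\le\kappa\,\frac{(1+\sqrt{6\rho})^2}{1-6\rho}\le2\kappa.$$

Lemma 7 with $\beta=2\kappa$ and $\Delta=\bar G/(2\kappa)$ now gives (6). It also gives $\operatorname{avg}_i\|G_i\|_F^2\le2\kappa L(U)\le4\rho\theta$. With $\gamma=0.4$,
$$\gamma\theta(U)-\gamma^{-1}\|\operatorname{avg}_iG_i^TG_i\|\ge0.36\theta-0.01\theta\ge\theta/3.\qquad∎$$

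**Proof of Theorem 2.** A minimizer $\hat U$ exists by compactness, and $L(\hat U)\le L(U_0)\le\bar L$. So Lemma 8 applies at $\hat U$, and (6) forces $\bar G(\hat U)=0$. Lemma 1 then gives exactness and (4). ∎

## Appendix C. Proof of Proposition 3

Take $U_0=U^*$. For both kinds of noise, Weyl's inequality gives
$$\operatorname{gap}(S_i,T_i)\ge\delta-2\varepsilon_i\ge\delta/2,\qquad\lambda_{\max}(S_i|_{\Pi_g})-\lambda_{\min}(S_i)\le2\kappa\delta.$$
The Davis–Kahan and Wedin theorems give $\|T_i-\Pi_g-\Pi_i\|\le2\varepsilon_i/\delta$. Together with (F4), this proves (R1)–(R3) for the parameters $(\delta/2,\theta/2,4\kappa)$.

Since $8/400^2\le\rho/16$, condition (R4) follows from
$$\ell_i(U^*)\le8\varepsilon_i^2/\delta.\tag{8}$$
We prove (8), dropping the index $i$.

*Data noise.* Let $\mu_j=\sigma_j\big((I-\Pi_g)(M+\Xi)\big)^2$, so that $\mu_j\le\lambda_j(S)$. Then
$$\ell(U^*)=\sum_{j>k}\mu_j-\sum_{j>m}\lambda_j(S)\le\sum_{j=k+1}^{k+r}\mu_j\le\|\Xi\|_{(r)}^2=\varepsilon^2/\delta.$$
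The last inequality holds because $(I-\Pi_g)M$ has rank $k$.

*Covariance noise.* Let $\tau$ be the midpoint of the gap of $S$. In an eigenbasis, $S-\tau I=\operatorname{diag}(A,-H)$ with $A,H\succeq\frac\delta4I$. The true top subspace is a graph $\{(x,Dx)\}$ with $\|D\|\le1$, and $U^*=\binom{X}{DX}$ for some $X$ of rank $r$.

Let $Q$ project onto $\operatorname{col}(A^{-1/2}X)$, and put $D'=DA^{1/2}QA^{-1/2}$. Since $D'X=DX$, the graph of $D'$ contains $\operatorname{col}(U^*)$. The projector onto this graph has diagonal blocks $(I+D'^TD')^{-1}$ and $D'(I+D'^TD')^{-1}D'^T$. Therefore
$$\ell(U^*)\le\|D'A^{1/2}\|_F^2+\|H^{1/2}D'\|_F^2\le\frac8\delta\|H^{1/2}DA^{1/2}Q\|_F^2\le\frac8\delta\|H^{1/2}DA^{1/2}\|_{(r)}^2.$$

The arithmetic–geometric mean inequality of Bhatia and Davis (1993) states that, for $A,H\succeq0$, every unitarily invariant norm of $H^{1/2}DA^{1/2}$ is at most half that of $HD+DA$. Since the graph of $D$ is invariant under $\Sigma$,
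$$HD+DA=-[-D,\ I]\,(S-\tau I)\binom ID=-[-D,\ I]\,E\binom ID.$$
Hence $\|HD+DA\|_{(r)}\le2\varepsilon$, which proves (8). ∎

## Appendix D. Proof of Theorem 6

Let $L^t$ be the loss of the instance $(S_i^t)$. For a rank-$m_i$ projector $P$,
$$\langle S_i^t,T_i-P\rangle=(1-t)\,\delta\langle I-T_i,P\rangle+t\,\langle S_i,T_i-P\rangle.$$
By (F1), the last inner product lies between $\delta\langle I-T_i,P\rangle$ and $W\langle I-T_i,P\rangle$. Minimizing over $P\succeq P_U$ gives, for $0<t\le t'\le1$,
$$L^0\le L^t\le L^{t'}\le\frac{t'}tL^t,\qquad L^t\le\Big(1+\frac{tW}\delta\Big)L^0.\tag{9}$$
The same inequalities hold for each client. Thus every $(S_i^t)$ satisfies (R4). It also satisfies (R1)–(R3), with the same $T_i$, $U_0$ and parameters.

*First phase.* Let $\bar T$ and $\bar\Pi$ be as in the proof of Lemma 8. By (F2), $L^0(U)=\delta\langle I-\bar T,P_U\rangle$. Since $\min L^0\le\bar L$, we have $\lambda_r(\bar T)\ge1-\rho\theta$. Hence $\lambda_{r+1}(\bar T)/\lambda_r(\bar T)\le1-\theta/2$.

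Each round multiplies the tangent of the largest angle between $U$ and $\bar\Pi$ by at most this ratio. For a uniformly random start, the initial tangent is $O(d)$ with probability $0.99$. By (F1), $L^0(U)-\min L^0\le\delta\langle I-\bar\Pi,P_U\rangle$. After $R_0$ rounds, therefore, $L^0(U)\le\frac43\bar L$. By (9), $L^t(U)\le2\bar L$ at $t=\delta/(2W)$.

*Second phase.* Put $\omega=\theta/(6\kappa)$, and suppose $L^t(U)\le2\bar L$. By Lemmas 1 and 8, the next iterate $U^+$ satisfies
$$L^t(U^+)-\min L^t\le(1-\omega)\big(L^t(U)-\min L^t\big).\tag{10}$$
Since $\min L^t\le\bar L$, this gives $L^t(U^+)\le(2-\omega)\bar L$. The next parameter satisfies $t^+\le(1+\omega/2)t$, so (9) gives $L^{t^+}(U^+)\le2\bar L$. The bound therefore holds in every round.

The parameter $t$ reaches $1$ after $O(\omega^{-1}\log(2W/\delta))$ rounds. After $j$ further rounds, (10) gives $L(U)-\min L\le2\bar L(1-\omega)^j$. By (4) and $P_{V_i}=P_i(U)-P_U$, the error in the theorem is at most
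$$\frac{18}{\delta\theta}\big(L(U)-\min L\big)\le(1-\omega)^j.\qquad∎$$

## Appendix E. Proof of Theorem 4

**Step 1: a system of quadratic equations.** Two-colourability of 3-uniform hypergraphs is NP-complete (Lovász, 1973). Add a new vertex to each edge, giving $q$ vertices in all. A proper colouring exists exactly when some $z\in\{\pm1\}^q$ sums to zero on every resulting quadruple.

Let $p$ be the least power of two with $p\ge2q$. Define symmetric involutions $O_1,\dots,O_J$ of $\mathbb R^p$, with $J\le2p$, as follows.

- Take $\operatorname{diag}(h)$ for each nonconstant row $h$ of the Sylvester–Hadamard matrix. One of these is $D=\operatorname{diag}(I_{p/2},-I_{p/2})$.
- For each quadruple, take $D-\frac12vv^T$, where $v$ is its indicator vector, placed in the first $p/2$ coordinates.

A solution $z$, padded with ones, satisfies $z^TO_jz=0$ for all $j$. Conversely, for $s=\|y\|^2>0$,
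$$\max_j|y^TO_jy|\le\frac s{16p}\quad\Longrightarrow\quad\operatorname{sign}(y)\text{ is a solution}.\tag{11}$$
Indeed, Hadamard inversion gives $|py_l^2/s-1|\le\frac1{16}$. So $\sqrt{p/s}\,y$ is entrywise within $\frac1{16}$ of $\operatorname{sign}(y)$. Also $(v^Ty)^2\le s/(4p)$ for each quadruple. The integer $v^T\operatorname{sign}(y)$ thus has absolute value at most $\frac34$, so it is zero.

**Step 2: the instance.** Put $K=\lfloor\kappa\rfloor$ and $a=1/\lfloor1/(3\theta)\rfloor$, so that $3\theta\le a\le3.01\theta$. Choose an acute angle $\alpha$ with rational sine and cosine such that $\varepsilon=\sin\alpha$ satisfies
$$0.999\le\frac{10a}{(K+3)\varepsilon^2}\le1.001.$$
Then $\varepsilon\le6\sqrt{\theta/\kappa}$, $\alpha^2\le1.005\,\varepsilon^2$ and $\varepsilon^2\le1/K$.

Work in $\operatorname{span}(e,\nu)\oplus\mathbb R^p$, where $e,\nu$ are orthonormal, so $d=p+2$. Put $\nu'=\nu\cos\alpha-e\sin\alpha$. There are three types of clients.

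| Type | Relative number | $S_i$ | True local space |
|---|---|---|---|
| A | $a$ | $ee^T+\nu\nu^T$ | $\operatorname{span}(\nu)$ |
| B | $1$ | $I-\nu'\nu'^T$ | $\mathbb R^p$ |
| C | $1/K$ | $K(I-\nu\nu^T)-(K-1)Q$ | $\mathbb R^p$ |

For type C, $Q$ ranges equally over the $2J$ projectors $(I_p\pm O_j)/2$. These proportions are realized with $O_{\theta,\kappa}(p)$ clients.

Set $\Sigma_i=I-\nu\nu^T$ for type B, and $\Sigma_i=S_i$ otherwise. Assumption 3.1 then holds with $\Pi_g=ee^T$ and $\delta=1$. The misalignment is $a/(a+1+1/K)\ge\theta$, and $\max_i\varepsilon_i=\varepsilon$.

**Step 3: the loss.** Write a unit vector as $u=(u_e,u_\nu,y)$, and put $x=u_\nu^2$ and $s=\|y\|^2$. By (F2), type A loses $s$ and type B loses $\langle u,\nu'\rangle^2$.

Type C loses the least eigenvalue of $S_i$ on $u^\perp$. The vector $u$ lies in a three-dimensional invariant subspace on which $S_i$ has eigenvalues $0,1,K$. The compression to the plane orthogonal to $u$ in this subspace has determinant $Kx$ and trace
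$$\tau=1+Kx+(K-1)\,y^TQy\le K+1.$$
Its smaller eigenvalue is at most $1$ by interlacing, and all other eigenvalues on $u^\perp$ are at least $1$. The loss is therefore
$$\Lambda(x,\tau)=\tfrac12\big(\tau-\sqrt{\tau^2-4Kx}\big).$$
It satisfies
$$\partial_\tau^2\Lambda=\frac{2Kx}{(\tau^2-4Kx)^{3/2}}\ge\frac{2Kx}{(K+1)^3}.$$

For the pair of projectors built from $O_j$, we have $y^TQy=(s\pm y^TO_jy)/2$. Strong convexity in $\tau$ gives
$$(a+1+1/K)\,L(u)\ \ge\ \Phi(u)+\frac{c_2\,x}J\sum_j(y^TO_jy)^2,\tag{12}$$
where $c_2>0$ depends only on $K$, and
$$\Phi(u)=as+\langle u,\nu'\rangle^2+\tfrac1K\,\Lambda\big(x,\ 1+Kx+\tfrac{K-1}2s\big).$$
Equality holds in (12) when all $y^TO_jy$ vanish. The function $\Phi$ is a continuous function of $(u_e,u_\nu)$ on the unit disc, and it does not depend on the hypergraph.

**Step 4: every minimizer of $\Phi$ has $x>0$ and $s>0$.** If $s=0$, then
$$\Phi=\langle u,\nu'\rangle^2+\min\{1/K,\ x\}\ge\min\{1/K,\ 1-\cos\alpha\}\ge\varepsilon^2/2.$$
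If $x=0$, then $\Phi=as+(1-s)\varepsilon^2\ge0.499\,\varepsilon^2$.

Now take $s=\frac1{2(K-1)}$ and $(u_e,u_\nu)=\sqrt{1-s}\,(\cos\frac{5\alpha}9,\sin\frac{5\alpha}9)$, so that $\tau=\frac54+Kx$. The two eigenvalues have product $Kx$ and the larger is at least $1$, so $\Lambda\le Kx$. The larger is then $\tau-\Lambda\ge\frac54$, which gives $\Lambda\le\frac45Kx$. Hence
$$\Phi\le as+\tfrac49(1-s)\alpha^2\le1.005\,\varepsilon^2\Big(\tfrac1{20}+\tfrac25s+\tfrac49(1-s)\Big)<0.497\,\varepsilon^2.$$
This proves the claim. By compactness, there are $\eta_0,c_3>0$, depending only on $\theta$ and $\kappa$, such that $\Phi(u)\le\min\Phi+\eta_0$ implies $xs^2\ge c_3$.

**Step 5: the reduction.** Suppose the hypergraph is two-colourable. Taking $y$ proportional to a solution shows that $(a+1+1/K)\min L=\min\Phi$.

Let $L(u)\le\min L+c/d^3$, with $c$ small. Since $a+1+1/K\le2$, inequality (12) gives
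$$xs^2\ge c_3,\qquad\max_j\frac{(y^TO_jy)^2}{s^2}\le\frac{4pc}{c_2c_3d^3}\le\frac1{(16p)^2}.$$
By (11), $\operatorname{sign}(y)$ gives a proper colouring. Finding such a $u$ and checking its signs therefore decides two-colourability. ∎

## Appendix F. Proof of Theorem 5

Scale so that $\delta=1$. Write $P_i=P_i(U^*)$ and $G_i=G_i(U^*)$. Since $\operatorname{col}(U^*)$ is invariant under $\Sigma_i$, we have $G_i=(I-P_i)E_iU^*$. Hence $\|G_i\|_F\le\varepsilon_i$.

When $\varepsilon_i\le\varepsilon$, inequality (8) and (F3) give $\operatorname{gap}(S_i,P_i)\ge0.8$, so $P_i$ is unique. Replacing $S_i$ by $JS_iJ$ preserves $P_i$ and $\varepsilon_i$, and changes the sign of $G_i$. The matrices $G_i\mathbf 1\{\varepsilon_i\le\varepsilon\}$ are therefore independent and centred. By Markov's inequality, with the stated probability,
$$\max_i\varepsilon_i\le\varepsilon,\qquad\|\bar G\|_F\le10\varepsilon/\sqrt N.$$

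On this event, (8), (F2) and (F4) give $\sqrt{\theta(U^*)}\ge\sqrt\theta-6\varepsilon$. For small $c_1$, Lemma 1 thus applies at $U^*$ with $\gamma=0.4$ and $g=\theta/3$.

Insert a solution of (1) into (3), with $Y=P_{\hat U}$ and $X_i=P_{\hat U}+P_{\hat V_i}$. The left side is nonpositive. It follows that
$$\|P_{\hat U}-\Pi_g\|_F\le\frac{6\sqrt2\,\|\bar G\|_F}\theta\le\frac{85\varepsilon}{\theta\sqrt N},\qquad\operatorname{avg}_i\|X_i-P_i\|_F^2\le\frac{1500\,\varepsilon^2}{\theta N}.$$

Now suppose $N\ge W^2/\theta$. The two bounds become $85c_1/W$ and $1500\varepsilon^2/W^2$. Each $S_i$ has width at most $2W$, and $W\ge1$. Shift each $S_i$ to have least eigenvalue zero. We check the hypotheses of Lemma 1 at $\hat U$.

- Lemma 7 at $U^*$, with $\tilde U=U^*$ and $\beta=2W$, gives $\ell_i(\hat U)=O(c_1^2)$ for every $i$. By (F3), $\operatorname{gap}(S_i,X_i)\ge0.8$.
- By (F4), $\sqrt{\theta(\hat U)}\ge\sqrt\theta-O(\varepsilon)$.
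- By (7), $\sqrt2\,\|G_i(\hat U)\|_F=\|S_iX_i-X_iS_i\|_F\le\sqrt2\,\varepsilon+2W\|X_i-P_i\|_F$. So $\operatorname{avg}_i\|G_i(\hat U)\|_F^2=O(\varepsilon^2)=O(c_1^2\theta)$.

Finally, Lemma 7 at $\hat U$, with $\tilde U=\hat U$, and the optimality of $\hat U$ give $\bar G(\hat U)=0$. For small $c_1$, Lemma 1 shows that (2) is exact. ∎
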